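# Graph Filters on Nearest-Neighbor Graphs: Two Hops are Consistent, Three are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to classify partly labeled data is to join each point to its $k$ nearest neighbors and apply a graph filter to the known labels. Existing guarantees for such methods assume finite-dimensional data with a regular distribution. We determine exactly which diffusion filters reach the Bayes risk for every distribution on every separable metric space. Besides natural conditions on $k$ and the number of labels, three conditions are necessary and sufficient: bounded depth, a discount on high-degree vertices, and non-vanishing weight on even hops. Thus two hops of the symmetrically normalized adjacency matrix are universally consistent, whereas three hops are not, and mean aggregation is inconsistent at every depth. Negative filter coefficients also destroy consistency. For $n$ points from an atomless distribution on $\mathbb R^p$, $p\ge2$, parity and normalization are irrelevant, and the exact limit on depth is $o((n/k)^{2/p})$.

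## 1 Introduction

Graph filters are a basic component of learning on graphs. Label spreading [26] applies a resolvent of the normalized adjacency matrix to the observed labels. Graph convolutional networks and their variants use powers of the same matrix [16, 25], PageRank and heat kernels [9], or general polynomials [6, 8]. When the data come without a graph, one usually builds the $k$-nearest-neighbor ($k$-NN) graph.

The basic statistical requirement on a classifier is *universal consistency*: its error should converge to the Bayes risk for every distribution. Stone [24] proved this for the $k$-NN vote in $\mathbb R^p$. The vote fails in Hilbert space [5], and Pestov [21] recently completed the description of the complete separable metric spaces in which it succeeds. For graph methods, the available guarantees [4, 14, 17] require Euclidean data and regularity assumptions. We know of no universal consistency theorem for label spreading or multi-hop graph convolution, even in $\mathbb R^p$. This leaves a basic question: *Which graph filters are universally consistent?*

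We answer it in the semi-supervised setting, with $n$ independent points of which $m$ are labeled. Let $A$ be the adjacency matrix of their $k$-NN graph and $D$ its degree matrix. The labels are multiplied by $h(S)=\sum_t h_tS^t$, where $S=D^{b-1}AD^{-b}$. The exponent $b=0$ gives mean aggregation, $b=1/2$ gives symmetric normalization, and $b=1$ gives PageRank normalization [1].

**Our first contribution** is a complete classification of filters with non-negative coefficients, which may depend on $n$ arbitrarily.

**Theorem 1** (Informal, see Theorem 5). *Such a filter is consistent for all distributions on all separable metric spaces if and only if $k/n\to0$, $km/n\to\infty$, its depth stays bounded, $b>0$, and its even hops keep a positive share of the weight.*

The parity condition has a large effect. With symmetric normalization, $S^2$ is always consistent, while $S^3$ can misclassify 99% of the vertices of a noise-free problem at arbitrarily large sample sizes.

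**Our second contribution** extends the classification to fixed polynomials with coefficients of either sign, for every $b>0$ (Theorem 7). One negative coefficient of positive degree makes the filter inconsistent.

**Our third contribution** is the sharp over-smoothing threshold in finite dimension (Theorem 8). On $\mathbb R^p$, the last three conditions of Theorem 1 are replaced by the single requirement that the depth be $o((n/k)^{2/p})$.

## 2 Filtering Labels on a Nearest-Neighbor Graph

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X_i$ in a separable metric space and $Y_i\in\{0,1\}$. Let $\mu$ be the law of $X_i$, let $\eta(x)=\mathbb E[Y_i\mid X_i=x]$, and write $\eta_i=\eta(X_i)$. We observe all points and the first $m$ labels. Both $k$ and $m$ depend on $n$ and lie in $\{1,\dots,n-1\}$.

Vertex $i$ *selects* the set $N(i)$ of its $k$ nearest other points. Ties are broken by independent uniform marks attached to the points. For $i\ne j$, put $A_{ij}=1$ if either vertex selects the other, and $A_{ij}=0$ otherwise. Put $A_{ii}=\gamma$ for a fixed self-loop weight $\gamma\in[0,1]$. Let $d_i=\sum_jA_{ij}$ and $D=\operatorname{diag}(d_i)$.

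Fix $b\in\mathbb R$. With $P=D^{-1}A$, we have $S=D^bPD^{-b}$. The *rule with filter $h$* gives an unlabeled vertex $i$ the label

$$
\hat y_i=\mathbf 1\Big\{\sum_{j\le m}h(S)_{ij}(2Y_j-1)>0\Big\}. \tag{1}
$$

It is *consistent* if $\mathbb P(\hat y_n\ne Y_n)$ tends to the Bayes risk. By symmetry, this probability is the expected error rate on the unlabeled vertices. The case $m=n-1$ is ordinary supervised classification with query $X_n$.

The constant term of $h$ and positive rescaling do not affect (1). We call $h$ a *diffusion filter* if $h(z)=\sum_{t\ge1}h_tz^t$ with $h_t\ge0$ and $\sum_th_t=1$. Its *depth* is a random variable $T_n$ with $\mathbb P(T_n=t)=h_t$; the filter may change with $n$.

Set $\pi_i=d_i/(nk)$ and $\langle u,v\rangle=\sum_i\pi_iu_iv_i$. The stochastic matrix $P$ is self-adjoint for this inner product, and

$$
\pi P=\pi,\qquad \pi_i\ge\frac1n,\qquad \sum_i\pi_i\le3,\qquad (P^t)_{ij}\le\frac1k\quad(t\ge1). \tag{2}
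$$

For a diffusion filter, define

$$
H=h(P),\qquad w_j=(k/d_j)^b,\qquad Z_i=\sum_jH_{ij}w_j,\qquad W_{ij}=H_{ij}w_j/Z_i,
$$

and, with $0/0=0$,

$$
\hat\eta=\frac{\sum_{j\le m}W_{nj}Y_j}{\sum_{j\le m}W_{nj}},\qquad \bar\eta=\sum_{j\le n}W_{nj}\eta_j .
$$

Then $\hat y_n=\mathbf 1\{\hat\eta>1/2\}$, so the excess risk is at most $2\mathbb E|\hat\eta-\eta_n|$. If all degrees in the component of vertex $n$ are at most $\Lambda k$, then

$$
\Lambda^{-|b|}H_{nj}\le W_{nj}\le\Lambda^{|b|}H_{nj}\le\Lambda^{|b|}/k. \tag{3}
$$

## 3 Even Hops Come Back from Hubs

In high dimension, a small set of *hubs* can be selected by almost all points [23]. These hubs may come from a region of negligible probability whose labels are atypical. The factor $w_j$ suppresses their votes when $b>0$. This helps only if some other votes remain, that is, if $Z_i$ is not small. Even hops guarantee that they do.

**Lemma 2.** *Let $b>0$, and let $h$ be a diffusion filter with $h_{\rm even}:=\mathbb P(T_n\text{ is even})>0$. For all $\Lambda\ge1$ and $\delta>0$,*

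$$
\frac1n\#\{i:Z_i\le\delta\}\le\frac3\Lambda+\frac{3\Lambda^b\delta}{h_{\rm even}}.
$$

The lemma is deterministic and uses no geometry. Since $h_{\rm even}=(1+h(-1))/2$, its hypothesis concerns the response of the filter at the highest graph frequency. The obstruction is a bipartite graph between ordinary points and hubs, on which every odd walk from an ordinary point ends at a hub.

## 4 Bias and Variance of Diffusion Filters

We use the following conditions.

- **(C1)** $k/n\to0$.
- **(C2)** $km/n\to\infty$.
- **(C3)** The depths are tight: $\lim_{t\to\infty}\sup_n\mathbb P(T_n>t)=0$.
- **(C4)** $b>0$.
- **(C5)** $\liminf_n\mathbb P(T_n\text{ is even})>0$.

Note that (C2) implies $k\to\infty$. The next lemma controls the bias before division by $Z_n$. It requires no continuity of $\eta$.

**Lemma 3.** *Under (C1), (C3) and (C4), every distribution satisfies*

$$
\mathbb E\sum_jH_{nj}w_j|\eta_j-\eta_n|\to0 .
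$$

The variance comes from label noise and from the choice of labeled points.

**Lemma 4.** *For every diffusion filter, every $b$, and every $M>0$,*

$$
\mathbb E\Big[|\hat\eta-\bar\eta|\,\mathbf 1\{\max_jW_{nj}\le M\}\Big]\le4\sqrt{nM/m}.
$$

## 5 Universally Consistent Graph Filters

These lemmas give sufficient conditions for consistency. Our main result shows that none of the conditions can be weakened.

**Theorem 5.** *For any sequence of diffusion filters, the following are equivalent.*

1. *The rule is consistent for every distribution on every separable metric space.*
2. *The rule is consistent for every distribution with bounded support in $\ell^2$.*
3. *Conditions (C1)–(C5) hold.*

*Moreover, if (C1)–(C3) hold and (C5) fails, then for every $\varepsilon>0$ there is a distribution on $\ell^2$ with Bayes risk zero and $\limsup_n\mathbb P(\hat y_n\ne Y_n)\ge1-\varepsilon$.*

The resolvent $(I-\alpha S)^{-1}$ has geometric depth and $h_{\rm even}=\alpha/(1+\alpha)$. The heat kernel $e^{\tau S}$ has Poisson depth conditioned to be positive, and $h_{\rm even}=(1-e^{-\tau})/2$. This gives the following.

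**Corollary 6.** *Assume (C1), (C2) and $b>0$. Universal consistency holds*

- *for $S^{t_n}$ exactly when $t_n\ge1$ is bounded and eventually even;*
- *for $(I-\alpha_nS)^{-1}$ exactly when $\alpha_n\in(0,1)$ is bounded away from $0$ and $1$;*
- *for $e^{\tau_nS}$ exactly when $\tau_n>0$ is bounded away from $0$ and $\infty$.* ∎

Spectral architectures also allow negative coefficients [6, 8]. These do not enlarge the class of consistent polynomials.

**Theorem 7.** *Assume (C1), (C2) and $b>0$, and let $h(z)=\sum_{t=0}^Kh_tz^t$ be a fixed real polynomial. The rule is universally consistent on all separable metric spaces, or equivalently on $\ell^2$, if and only if $h_t\ge0$ for all $t\ge1$ and $h_t>0$ for some even $t\ge2$.*

**Comparison with the $k$-NN vote.** In a complete separable metric space, the vote is universally consistent exactly when the space has $\sigma$-finite Nagata dimension [5, 21]. For $m=n-1$, conditions (C1) and (C2) are Stone's conditions $k/n\to0$ and $k\to\infty$. Under the same conditions, two symmetrically normalized hops need no assumption on dimension.

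**Comparison with prototype rules.** OptiNet [11] and Proto-NN [10] are strongly consistent in all separable metric spaces. Both vote within Voronoi cells. A Voronoi vote passes from a point to a nucleus and back to the points attached to it, which is related to our use of even walks. Theorem 5 concerns consistency in expectation, and gives both directions for a whole class of graph algorithms, including the exact number of labels they need.

## 6 The Depth Threshold in Euclidean Space

For distinct points in $\mathbb R^p$, all degrees are $O(k)$. Hubs then cause no trouble, and the depth may grow.

**Theorem 8.** *Fix $p\ge2$ and any $b\in\mathbb R$. A sequence of diffusion filters is consistent for every distribution on $\mathbb R^p$ with atomless $\mu$ if and only if (C1) and (C2) hold and*

$$
T_n\,(k/n)^{2/p}\to0\quad\text{in probability}. \tag{4}
$$

The theorem assumes no density, moment bound or smoothness. It also covers $k\ll\log n$, where the graph need not be connected.

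**Comparison with known results on label spreading.** Klees et al. [17] prove consistency of a probabilistic form of label spreading on $\varepsilon$-graphs in Euclidean space. They impose regularity assumptions and let $\alpha_n\to1$ sufficiently slowly. On $k$-NN graphs, Theorem 8 gives the exact condition $(1-\alpha_n)^{-1}=o((n/k)^{2/p})$. Corollary 6 shows that in $\ell^2$ no rate $\alpha_n\to1$ is slow enough for all distributions.

## 7 Discussion

Earlier work examined depth and normalization separately. Li et al. [18] and Oono and Suzuki [20] studied the collapse of deep graph convolutions, and Keriven [14] showed in latent-space models that finite depth can help. Johnson and Zhang [13] analyzed normalization through generalization bounds on a given graph. Shared neighbors, a two-hop notion, have been observed to behave well in high dimension [12]. Our results give exact conditions on depth, normalization and parity together.

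We filter labels with prescribed coefficients, so the theorems make no claim about trained networks that also process vertex features. The counterexamples for (C3)–(C5) and for negative coefficients are infinite-dimensional and act along subsequences of sample sizes. Theorem 8 does not cover atoms or $p=1$. Within this setting, $S^2$ with symmetric normalization is a universally consistent filter of the smallest possible depth.

## References

1. K. Avrachenkov, P. Gonçalves, A. Mishenin, M. Sokol. Generalized optimization framework for graph-based semi-supervised learning. *SDM*, 2012.
2. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *GAFA*, 1992.
3. Y. Bilu, N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B*, 2005.
4. J. Calder, D. Slepčev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. *Res. Math. Sci.*, 2023.
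5. F. Cérou, A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probab. Stat.*, 2006.
6. E. Chien, J. Peng, P. Li, O. Milenkovic. Adaptive universal generalized PageRank graph neural network. *ICLR*, 2021.
7. T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
8. M. Defferrard, X. Bresson, P. Vandergheynst. Convolutional neural networks on graphs with fast localized spectral filtering. *NeurIPS*, 2016.
9. J. Gasteiger, S. Weißenberger, S. Günnemann. Diffusion improves graph learning. *NeurIPS*, 2019.
10. L. Györfi, R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*, 2021.
11. S. Hanneke, A. Kontorovich, S. Sabato, R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 2021.
12. M. Houle, H.-P. Kriegel, P. Kröger, E. Schubert, A. Zimek. Can shared-neighbor distances defeat the curse of dimensionality? *SSDBM*, 2010.
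13. R. Johnson, T. Zhang. On the effectiveness of Laplacian normalization for graph semi-supervised learning. *JMLR*, 2007.
14. N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. *NeurIPS*, 2022.
15. H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
16. T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
17. J. Klees, T. Riedlinger, P. Stehr, B. Böddecker, D. Kondermann, M. Rottmann. Probabilistic label spreading: efficient and consistent estimation of soft labels with epistemic uncertainty on graphs. arXiv:2602.04574, 2026.
18. Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
19. H. NT, T. Maehara. Revisiting graph neural networks: all we have is low-pass filters. arXiv:1905.09550, 2019.
20. K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
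21. V. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.
22. D. Preiss. Invalid Vitali theorems. *Abstracta, 7th Winter School on Abstract Analysis*, 1979.
23. M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
24. C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
25. F. Wu et al. Simplifying graph convolutional networks. *ICML*, 2019.
26. D. Zhou, O. Bousquet, T. Lal, J. Weston, B. Schölkopf. Learning with local and global consistency. *NeurIPS*, 2003.

## A Proofs

The graph is built symmetrically from the points and their marks. Hence the expectation of a graph quantity at vertex $n$ equals the expectation of its average over all vertices. We call this *exchangeability*. Positive constants $c,C$ do not depend on $n$.

### A.1 The three lemmas and sufficiency

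**Proof of Lemma 2.** By (2), at most $3n/\Lambda$ vertices have $d_i>\Lambda k$. Let $B=\{i:d_i\le\Lambda k,\ Z_i\le\delta\}$. For even $t$, self-adjointness and Cauchy–Schwarz give the standard bound

$$
\langle\mathbf 1_B,P^t\mathbf 1_B\rangle=\|P^{t/2}\mathbf 1_B\|^2\ge\frac{\langle P^{t/2}\mathbf 1_B,\mathbf 1\rangle^2}{\langle\mathbf 1,\mathbf 1\rangle}\ge\frac{\pi(B)^2}{3}.
$$

For odd $t$, the left side is non-negative. Since $w_j\ge\Lambda^{-b}$ on $B$,

$$
\delta\,\pi(B)\ge\sum_{i\in B}\pi_iZ_i\ge\Lambda^{-b}\langle\mathbf 1_B,H\mathbf 1_B\rangle\ge\frac{h_{\rm even}\,\pi(B)^2}{3\Lambda^b}.
$$

Thus $|B|/n\le\pi(B)\le3\Lambda^b\delta/h_{\rm even}$. ∎

**Proof of Lemma 3.** Fix $\varepsilon\in(0,1)$ and a Lipschitz function $g$ with values in $[0,1]$ such that $\int|g-\eta|\,d\mu\le\varepsilon$. Write $g_i=g(X_i)$ and $e_i=|g_i-\eta_i|$. Using $w_j\le1$ and (2),

$$
\frac1n\sum_{i,j}H_{ij}w_j|\eta_j-\eta_i|\le\frac1n\sum_ie_i+\sum_j\pi_jw_je_j+\sum_{i,j}\pi_iH_{ij}|g_i-g_j|. \tag{5}
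$$

The first term has expectation at most $\varepsilon$. Split the second according to whether $d_j\le k/\sqrt\varepsilon$. Its expectation is at most $\sqrt\varepsilon+3\varepsilon^{b/2}$.

Let $r_i$ be the distance from $X_i$ to its $k$-th neighbor. By stationarity and the triangle inequality,

$$
\sum_{i,j}\pi_i(P^t)_{ij}|g_i-g_j|\le\frac{t}{nk}\sum_{i,j}A_{ij}|g_i-g_j|\le\frac{2t}n\sum_i\min(1,\operatorname{Lip}(g)\,r_i).
$$

So, for any $t_0$, the third term of (5) has expectation at most

$$
3\,\mathbb P(T_n>t_0)+2t_0\,\mathbb E\min(1,\operatorname{Lip}(g)\,r_n).
$$

By separability, almost surely every ball around $X_n$ has positive mass [7]. Hence (C1) gives $r_n\to0$ in probability. Let $n\to\infty$, then $t_0\to\infty$, then $\varepsilon\to0$, and use exchangeability. ∎

**Proof of Lemma 4.** By symmetry among the first $n-1$ points, we may take the labeled set to be an independent uniform $m$-subset $\mathcal L$ of $\{1,\dots,n-1\}$. Put $\varphi=m/(n-1)$, and condition on all points and marks.

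Let $a_j\in[0,M]$ satisfy $\sum_ja_j\le1$. The variables $\mathbf 1\{j\in\mathcal L\}Y_j$ have non-positive covariances and second moments at most $\varphi$. Therefore $\varphi^{-1}\sum_{j\in\mathcal L}a_jY_j$ has mean $\sum_{j<n}a_j\eta_j$ and variance at most $M/\varphi$. Since $a_n\le\sqrt M$,

$$
\mathbb E\Big|\varphi^{-1}\sum_{j\in\mathcal L}a_jY_j-\sum_{j\le n}a_j\eta_j\Big|\le2\sqrt{nM/m}. \tag{6}
$$

On the event in the lemma, take $a_j=W_{nj}$ and $V=\varphi^{-1}\sum_{j\in\mathcal L}a_j$. We have $|\hat\eta-\bar\eta|\le|\hat\eta V-\bar\eta|+|V-1|$. Apply (6) to the first term, and apply it with all labels equal to one to the second. ∎

**Proof of Theorem 5, sufficiency.** Assume (C1)–(C5). Lemma 2 and exchangeability show that $1/Z_n$ is bounded in probability. Lemma 3 then gives $\bar\eta-\eta_n\to0$ in probability. Also $W_{nj}\le1/(kZ_n)$, so Lemma 4 gives, for each $\delta>0$,

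$$
\mathbb E|\hat\eta-\bar\eta|\le\mathbb P(Z_n\le\delta)+4\sqrt{n/(\delta km)}.
$$

Let $n\to\infty$ and then $\delta\to0$. Thus $\mathbb E|\hat\eta-\eta_n|\to0$, so statement 3 implies statement 1. Statement 1 trivially implies statement 2. ∎

### A.2 Necessity in Theorem 5

We first reduce inconsistency to a statement about weights.

**Lemma 9.** *Let $F$ be a Borel set and $c\in(0,1)$. Suppose that along a subsequence there are numbers $M_n=o(m/n)$ such that, with probability at least $c$,*

$$
X_n\in F,\qquad\sum_{j:X_j\notin F}W_{nj}\ge c,\qquad\max_jW_{nj}\le M_n.
$$

*Then the rule is inconsistent for $\eta=(\frac12+\frac c4)\mathbf 1_F$.*

*Proof.* On this event, $\bar\eta\le(1-c)(\frac12+\frac c4)\le\frac12-\frac c4$. By Lemma 4, with probability at least $c-o(1)$ we have $X_n\in F$ and $\hat y_n=0$. The excess risk is then at least $\frac c2(c-o(1))$. ∎

We treat the five conditions in order, each time assuming the earlier ones.

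**Necessity of (C1).** Suppose $k\ge\delta n$ along a subsequence. Then (3) gives $W_{nj}\le C/n$ for some $C\ge1$. Let $\mu$ be uniform on $[0,1]$ and let $F=[0,1/(4C)]$.

If $m\to\infty$ along the subsequence, Lemma 9 applies, because the weight in $F$ is at most $1/2$ with probability tending to one. Otherwise $m$ is bounded along a further subsequence. Take $\eta=\mathbf 1_F$. With probability bounded below, $F$ contains $X_n$ and no labeled point, and the rule errs. ∎

**Necessity of (C2).** Suppose $km/n\le C$ along a subsequence. Let $\mu$ be the law of $\sum_{j\ge1}3\cdot4^{-j}B_j$, where the $B_j$ are independent fair bits, and let $\eta\equiv3/4$. The level-$r$ intervals of this Cantor set have mass $2^{-r}$, length $4^{-r}$, and gaps at least $2\cdot4^{-r}$. Choose $r$ with $20k\le(n-1)2^{-r}<40k$.

Consider the interval $I$ containing $X_n$ and its at most two adjacent intervals. By Chebyshev's inequality, with probability at least $0.8$ each contains more than $k$ points. Points in these intervals then select within their own interval, and any point farther out has $k$ points closer to it than $I$. So no edge joins $I$ to its complement.

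By Markov's inequality, $I$ contains at most $320C$ labeled points with probability at least $3/4$. Thus, with probability at least $\frac12 4^{-320C}$, all observed labels in the component of vertex $n$ are zero and $\hat y_n=0$. The Bayes label is one. ∎

**A construction in stages.** The remaining examples use a rapidly decreasing sequence of scales, as do the counterexamples to the Vitali theorem and to the $k$-NN vote [22, 21].

Let $U_1,U_2,\dots$ be finitely supported Euclidean random vectors. For sufficiently fast decreasing $\varepsilon_r>0$, the vector $(\varepsilon_1U_1,\varepsilon_2U_2,\dots)$ lies in a subset of $\ell^2$ of diameter at most one, and distances are ordered lexicographically. That is, when comparing the distances from $x$ to $x'$ and to $x''$, the first coordinate in which those distances differ decides. This is possible because each coordinate has finitely many distances. The graph depends only on this order and the marks, so we may fix the $\varepsilon_r$ at the end.

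At stage $\nu$, the coordinates already chosen have finitely many joint values. Fix a number $L>1$, which may depend on $\nu$. For a sample size $n$, append two coordinates:

- A *splitting coordinate* divides each joint value of mass $a$ into $\lceil an/(Lk)\rceil$ equally likely *cells*. By (C1), each cell has mass $(L+o(1))k/n$.
- A *gadget coordinate*, specified below, is independent of all earlier coordinates.

We then choose a large $n=n_\nu>n_{\nu-1}$. Within a stage, $o(1)$ refers to $n\to\infty$ with the earlier stages fixed. All estimates are uniform in the later stages. We always take $n_\nu$ large enough that the error terms of stage $\nu$ are at most $1/\nu$.

**Lemma 10.** *With probability $1-o(1)$, the cell of $X_n$ contains $(L+o(1))k$ points and has no edge to another cell. A set of gadget values of fixed probability $\beta$ is taken by $(L\beta+o(1))k$ of these points.*

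*Proof.* The counts follow from binomial concentration and $k\to\infty$. A point selects outside its cell only if that cell has at most $k$ points, which has probability at most $e^{-ck}$. The expected number of edges between cells is therefore at most $nke^{-ck}$. Each such edge touches two cells. So the expected number of points in touched cells of size at most $2Lk$ is at most $4Lnk^2e^{-ck}=o(n)$. Exchangeability finishes the proof. ∎

On this event, (3) holds with $\Lambda=2L$. By (C2), we may also choose $n_\nu$ so that $(2L)^{|b|}n/(km)\le1/\nu$. This gives the bound on $\max_jW_{nj}$ required in Lemma 9.

**Necessity of (C3).** If (C3) fails, there is $\delta>0$ such that for every $t$ we have $\mathbb P(T_n>t)\ge\delta$ infinitely often.

Let $X=(\xi,U)$, where $U$ is built from splitting coordinates alone, with $L=9/2$, and $\xi$ is independent of $U$. Let $e_0,e_1,\dots$ be orthonormal. The variable $\xi$ equals each of $e_0$ and $-e_0$ with probability $1/3$; we call these points *signed*. For each $\nu\ge1$, spread a further mass $2^{-\nu}/3$ uniformly over a new group of $n_\nu^3$ vectors $3e_j$, $j\ge1$. The squared distances between values of $\xi$ are $0,4,10,18$, so they take precedence over $U$. Put $F=\{\xi=e_0\}$.

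At stage $\nu$, call points from groups before $\nu$ *old*, and points from the other groups *bridges*. Bridges have total mass $\beta=2^{1-\nu}/3$. With probability $1-o(1)$, each sign and each old value of $\xi$ occurs more than $k$ times, and all bridges have distinct values of $\xi$. In that case:

- old points are adjacent only to old points;
- a signed point selects the $k$ points of its own sign that are closest in $U$;
- a bridge selects the $k$ signed points closest in $U$, regardless of sign.

A point that is not old selects outside its $U$-cell only if that cell has at most $k$ points of some sign. This has probability at most $2e^{-ck}$. The proof of Lemma 10 therefore shows that, with probability $1-o(1)$, the non-old points in the cell of $X_n$ form an isolated subgraph $G$. It consists of two signed blocks $B_+,B_-$ of size $(3/2+o(1))k$ and of $(9\beta/2+o(1))k$ bridges. Its size and degrees are at most $5k$. Given everything but the signs, the signs are independent and fair. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every bridge in $G$ has at least $k/3$ neighbors in each block.

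We show that $G$ mixes in a time depending only on $\beta$. Any two vertices $u,v$ in one block have at least $0.4k$ common neighbors, so $(P^2)_{uv}\ge c_0/k$ for an absolute constant $c_0$. A step from a block stays in it with probability at least $1/5$. A step from a bridge enters $B_-$ with probability at least $1/15$. From $B_+$, the probability of being at a bridge after three steps is at least

$$
\beta k\cdot\frac k3\cdot\frac{c_0}k\cdot\frac1{5k}=\frac{c_0\beta}{15}.
$$

Hence, from any vertex of $G$, the walk is in $B_-$ at time five with probability at least $c_1\beta$, for an absolute constant $c_1$. It follows that $(P^7)_{uv}\ge c_0c_1\beta/k$ for all $u\in G$ and $v\in B_-$.

By Doeblin's bound, the total variation distance to stationarity at time $t$ is at most $(1-c_0c_1\beta)^{\lfloor t/7\rfloor}$. The stationary law is proportional to degree, so it gives $B_-$ mass at least $1.4/25$. Thus there is $t_\nu$, independent of $n$, such that the walk is in $B_-$ with probability at least $1/20$ at every time $t>t_\nu$.

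Choose $n_\nu$ with $\mathbb P(T_{n_\nu}>t_\nu)\ge\delta$. By (3), with probability $1/3-o(1)$, the point $X_n$ lies in $F$ and the weight outside $F$ is at least $5^{-|b|}\delta/20$. This bound does not depend on $\nu$, so Lemma 9 applies. ∎

**Necessity of (C4).** Let $b\le0$. By (C3), choose $t_0$ with $\mathbb P(T_n\le t_0)\ge1/2$ for all $n$.

At stage $\nu$, take an integer $s$ and put $L=s/2+2$. The gadget equals the origin, called the *hub* value, with probability $2/L$. It equals each of $s$ orthonormal vectors, called *ordinary* values, with probability $1/(2L)$. Let $s$ grow fast enough that the hub probabilities sum to at most $1/4$ over all stages. Let $F$ be the set of points that are ordinary at every stage, so $\mu(F)\ge3/4$.

By Lemma 10, the cell of $X_n$ has $(2+o(1))k$ hubs and $(1/2+o(1))k$ points of each ordinary value. Hubs select only hubs. An ordinary point selects all other points of its own value and takes its remaining neighbors from the hubs. Its degree is therefore exactly $k+\gamma$, the smallest possible.

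From an ordinary point, the walk keeps its value with probability at least $1/3$ and moves to a hub with probability at least $1/3$. So it is at a hub at time $t\ge1$ with probability at least $3^{-t}$. If $X_n\in F$, the hubs thus have $H$-weight at least $3^{-t_0}/2$. Since $b\le0$, the factor $w_j$ is constant on ordinary points and at least as large on hubs. The $W$-weight of the hubs is therefore also at least $3^{-t_0}/2$. Lemma 9 applies. ∎

**Necessity of (C5).** Choose all $n_\nu$ from a subsequence along which $\mathbb P(T_n\text{ is even})\to0$.

Take two regular simplices in orthogonal subspaces, each centered at the origin and with $n^3$ unit vertices. The gadget is uniform on the first (*hubs*) with probability $2/L$, and uniform on the second (*ordinary values*) otherwise. Choose $L=L_\nu\ge4$ with $\sum_\nu2/L_\nu\le\varepsilon$. Let $F$ be the set of points that are ordinary at every stage, and let $\eta=\mathbf 1_F$.

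With probability $1-o(1)$, all sampled gadget values are distinct. Squared distances are $2$ between the simplices and greater than $2$ within each. By Lemma 10, the cell of $X_n$ is isolated and has more than $k$ points of each type. Its graph is therefore bipartite, apart from self-loops.

An odd walk from an ordinary point ends at a hub unless it uses a self-loop. If $X_n\in F$, then (3) gives

$$
\bar\eta\le(2L)^{|b|}\Big(\mathbb P(T_n\text{ is even})+\mathbb E\min(1,T_n/k)\Big).
$$

For fixed $L$, the right side tends to zero by (C3), so we may make it at most $1/\nu$. By Lemma 4, the rule predicts zero on $F$ except with probability tending to zero. Its error along $(n_\nu)$ is at least $1-\varepsilon-o(1)$. This also proves the last assertion of Theorem 5. ∎

### A.3 Proof of Theorem 7

If $h_t=0$ for all $t\ge1$, the rule always predicts zero. If these coefficients are non-negative and not all zero, Theorem 5 applies. It remains to prove inconsistency when $h_t<0$ for some $t\in\{1,\dots,K\}$. We take $\eta\equiv1$ and use the same gadget at every stage.

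Fix a large integer $q$ and a rooted tree with levels $0,\dots,K+1$. Nodes at levels $0$ and $t$ are *light* and have $q-3$ children. All other internal nodes are *heavy* and have $q^2$ children. The gadget values are the tree nodes and one extra *sink*. Put $L=2+(\text{number of nodes})/q$. Give each node probability $1/(qL)$ and the sink probability $2/L$. The distances are:

- $1+s\tau$ between a node at level $s$ and its parent;
- $1+(K+2)\tau$ between any node and the sink;
- $1+(K+3)\tau$ between all other distinct pairs.

For small $\tau>0$ these distances are Euclidean, because the Gram matrix of a regular simplex, based at one vertex, remains positive definite under small perturbations (cf. [3]).

By Lemma 10, the cell of $X_n$ is isolated, with $(1/q+o(1))k$ points at each node and $(2+o(1))k$ at the sink. Sink points select within the sink. A point at a node selects all other points of that node and all points of its parent. At a heavy node, its remaining choices lie in the children. At a light node, it selects all points of the children and completes its list from the sink. At a leaf, it completes its list from the sink.

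Thus two points at tree nodes are adjacent exactly when their nodes are equal or adjacent. Light points have degree $k+\gamma$, so $w=1-o(1)$ there. Heavy points have degree at least $qk$ for large $n$, so $w\le q^{-b}$ there. From any internal node, the walk descends one level with probability at least $1-4/q$. If $X_n$ is at the root, then, since $0<w\le1$,

$$
\big|(P^sw)_n-\mathbf 1\{s=t\}\big|\le4K/q+q^{-b}+o(1)\qquad(1\le s\le K).
$$

Fix $q$ so that $\sum_{s\ge1}h_s(P^sw)_n\le h_t/2$ on this event for large $n$.

Apply (6) for each $s$, with $a_j=(P^s)_{nj}w_j$ and $M=1/k$. By (C2),

$$
\varphi^{-1}\sum_{j\le m}h(P)_{nj}w_j-\sum_{s\ge1}h_s(P^sw)_n\to0\quad\text{in probability}.
$$

The first sum is a positive multiple of the score in (1). Along $(n_\nu)$, the rule therefore predicts zero with probability at least $1/(qL)-o(1)$, although every label is one. ∎

### A.4 Proof of Theorem 8

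Since $\mu$ is atomless, the points are almost surely distinct. We recall Stone's cone argument [24]. Cover $\mathbb R^p$ by finitely many cones with apex $X_j$ and angular diameter less than $\pi/3$. At most $k$ points of a cone select $j$: among $k+1$ such points, the farthest would have $k$ points strictly closer to it than $X_j$. Hence all degrees are at most $\Lambda k$, with $\Lambda=\Lambda(p)$. So (3) holds and $\pi_i\le\Lambda/n$.

**Sufficiency.** Let $g$ be Lipschitz, with values in $[0,1]$ and support in the ball $B_R$ of radius $R>0$ about the origin. We claim that

$$
\langle g,(I-P)g\rangle\le\frac1{nk}\sum_i\sum_{j\in N(i)}(g_i-g_j)^2\le C_g(k/n)^{2/p}. \tag{7}
$$

First consider points in $B_{R+1}$. No location lies in more than $k$ of the open balls $B(X_i,r_i/2)$. Otherwise the center with the largest $r_i$ would have $k$ other points at distance less than $r_i$. Comparing volumes gives

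$$
\sum_{i:X_i\in B_{R+1}}\min(1,r_i)^p\le Ck.
$$

Since $p\ge2$, Hölder's inequality bounds the contribution of these points to (7) by $C_g(k/n)^{2/p}$.

Next, partition the unit directions into finitely many sets of diameter at most $1/(R+1)$. If $x,y$ have directions in the same set and $|y|\ge|x|>R+1$, then

$$
|x-y|\le|y|-|x|+\frac{|x|}{R+1}<|y|-R.
$$

So, for each set of directions, at most $k$ points outside $B_{R+1}$ select a point of $B_R$. They contribute at most $Ck/n$ in total. This proves (7).

For $\lambda\in[-1,1]$ we have $1-\lambda^t\le t(1-\lambda)$. This spectral estimate underlies Markov type [2] and the bias bound for repeated graph filtering in [19, Lemma 5]. Here it gives

$$
\sum_{i,j}\pi_i(P^t)_{ij}(g_i-g_j)^2=2\langle g,(I-P^t)g\rangle\le2C_g\,t\,(k/n)^{2/p}.
$$

Use (3), $\pi_i\le\Lambda/n$, Cauchy–Schwarz, and the decomposition in (5) with $w\equiv1$. We obtain

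$$
\mathbb E|\bar\eta-\eta_n|\le C\int|\eta-g|\,d\mu+C_g'\,\mathbb E\min\Big(1,\sqrt{T_n(k/n)^{2/p}}\Big),
$$

where $C$ does not depend on $g$. The second term tends to zero by (4), and the first can be made arbitrarily small. Finally, Lemma 4, (3) and (C2) give $\mathbb E|\hat\eta-\bar\eta|\to0$.

**Necessity.** The examples for (C1) and (C2) are atomless and lie on a line, so we may assume both conditions. If (4) fails, then for some $\delta>0$ we have $\mathbb P(T_n\ge\delta(n/k)^{2/p})\ge\delta$ along a subsequence. Let $\mu$ be uniform on $[0,1]^p$, let $F=\{x_1<1/2\}$, and let $f_i=\mathbf 1_F(X_i)$. Put

$$
s=\lfloor\delta(n/k)^{2/p}/2\rfloor,\qquad\theta=\langle f,(I-P^{2s})f\rangle,\qquad u=P^{2s}f.
$$

For $z\in[0,1]$, both $sz^{2s}(1-z)$ and $(1-z^s)^2$ are at most $1-z^s$. Applying this to the eigenvalues of $P^2$ gives

$$
s\langle u,(I-P^2)u\rangle+\|u-f\|^2\le2\theta. \tag{8}
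$$

We show that $\theta$ is bounded below with probability tending to one.

*Boxes.* Divide the cube into $J^p$ equal boxes, where $J$ is even, $n/J^p=(\kappa+o(1))k$, and $\kappa=\frac14(1+4\sqrt p)^{-p}$. Let $Q^*$ be the closed $2\sqrt p/J$-neighborhood of a box $Q$. Its expected number of points is at most $(1/4+o(1))k$. Call $Q$ *good* if it contains at least $\kappa k/2$ points and $Q^*$ contains at most $k$.

A point in a good box selects all other points in that box and in the face-adjacent boxes. So $(P^2)_{ij}\ge c/k$ whenever $i$ and $j$ lie in face-adjacent good boxes. Let $u_Q$ and $f_Q$ be the averages over the points of $Q$. Since $s\ge cJ^2$, inequality (8) and Jensen's inequality yield

$$
\theta\ge cJ^{-p}\Big[J^2\sum_{Q\sim Q'\text{ good}}(u_Q-u_{Q'})^2+\sum_{Q\text{ good}}(u_Q-f_Q)^2\Big]. \tag{9}
$$

*Crossings.* We use a standard percolation argument (cf. [15]). Partition the boxes into $J^{p-2}$ planar slices parallel to the first two axes. There are at most $J^p8^l$ self-avoiding paths of $l$ boxes lying in a slice, with diagonal steps allowed. If more than half the boxes of such a path are bad, at least $l/4$ are bad for the same reason. Among these, at least $cl$ have pairwise disjoint neighborhoods $Q^*$. For a fixed such subset, Chernoff's bound on the total number of points gives probability at most $e^{-c'kl}$. Since $k\to\infty$,

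$$
\sum_{l\ge J}J^p\,8^l\,2^{l+1}e^{-c'kl}\to0.
$$

Thus, with probability tending to one, every top-to-bottom path with diagonal steps, in every slice, contains at least $J/2$ good boxes. By planar duality and Menger's theorem, every slice then has $J/2$ disjoint left-to-right paths of face-adjacent good boxes. At least $J/4$ of them have at most $4J$ boxes.

*The lower bound.* Each of these short paths has at least $J/2$ boxes on each side of $\{x_1=1/2\}$. If $|u_Q-f_Q|\ge1/4$ for all its boxes on one side, it contributes at least $J/32$ to the bracket in (9). Otherwise $u_Q$ varies by at least $1/2$ along the path, and Cauchy–Schwarz gives a contribution of at least $J/16$. The bracket is therefore at least $J^p/128$, so $\theta\ge c$.

For every $t\ge2s$, the spectral theorem gives

$$
\sum_{i:X_i\in F}\ \sum_{j:X_j\notin F}\pi_i(P^t)_{ij}=\langle f,(I-P^t)f\rangle\ge\theta.
$$

The filter puts weight at least $\delta$ on these $t$. By $\pi_i\le\Lambda/n$, (3) and exchangeability, the $[0,1]$-valued variable

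$$
\mathbf 1_F(X_n)\sum_{j:X_j\notin F}W_{nj}
$$

has expectation at least $2c$ along the subsequence, for some $c>0$. It is therefore at least $c$ with probability at least $c$. Lemma 9, with $M_n=\Lambda^{|b|}/k$, completes the proof. ∎
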